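\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}^{\beta,\gamma}(Q)}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{\bf Exact Minimax Smoothing of Functional Observations over a Large Graph with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curve or a long vector is observed with Gaussian noise at each of the $n$ nodes of a graph of dimension $r$. The means have smoothness $\beta$ over the graph and $\gamma$ in their argument. Roy and Ghosal (2021) studied this problem for a known noise covariance. We first show that the minimax rate over their classes is faster, by a power of $n$, than the rate they state, and we give the exact asymptotic risk. We then remove the assumption that the covariance is known. For observations of dimension $T\le n$, this adds a term of order $(T/n)^{2s/(2s+1)}$ to the minimax risk, where $s=\beta/r+\gamma$. The term drops to $T/n$ if the eigenvalues of the covariance decay regularly. In both cases we find the exact asymptotic risk on either side of the resulting phase transition. One prior, with a plug-in covariance when needed, attains these rates adaptively and without logarithmic loss. On a continuous domain, unknown eigenfunctions rule out uniform consistency in the reproducing kernel norm, but do not even change the minimax constant in the $\LL_2$-norm.
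\end{abstract}

\section{Introduction}

Sensor networks and weather stations record a whole curve at each site, and linked sites tend to have similar curves. Smoothing can then be done over the graph of links as well as over time. For scalar observations, Kirichenko and van Zanten (2017, 2018) measured smoothness by the graph Laplacian. They found the minimax rate $n^{-\beta/(2\beta+r)}$ and priors that attain it. Belitser and Nurushev (2019) covered that model in a general theory of adaptive inference.

Roy and Ghosal (2021) extended the setting to Gaussian functional observations with a known covariance $\Sigma$. Their Theorem~1 gives $n^{-\beta\gamma/(2\beta\gamma+\beta+r\gamma)}$ as the minimax rate, and their adaptive prior attains this rate up to a logarithmic factor. Knowledge of $\Sigma$ is a strong assumption here, since $\Sigma$ determines the noise, the loss, and the basis in which the signals are smooth.

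Two other lines of work are close to ours. The classes of Roy and Ghosal have mixed smoothness. In white noise models, sharp asymptotics for tensor product classes were studied by Ingster and Suslina (2007), and the rate is known to be governed by the least smooth direction (Benhaddou et al.\ (2013)). For vector observations of fixed dimension and known covariance, Matsuda (2022) showed that a blockwise version of the estimator of Efron and Morris (1972) is exactly adaptive. These results do not treat an unknown covariance of growing dimension.

We begin by correcting the rate for known $\Sigma$, which needs only the method of Pinsker (1980). Our main contribution is the minimax theory for unknown $\Sigma$, with the same classes and the same loss. We find the rate for every dimension $T$ of the observations and all $\beta,\gamma>0$. Below an explicit critical dimension, the constant of the known covariance problem is retained. Above it a new rate appears, whose exact constant we also determine. Finally, we construct a prior that adapts to these rates with no logarithmic factor.

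We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_1$ for the Euclidean (Hilbert--Schmidt), operator and trace norms, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for singular values. Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\beta,\gamma,Q$ and on the constants in \eqref{geom} and \eqref{decay}. Constants $C_\eps$ may also depend on a tuning parameter $\eps$. Limits are taken as $n\to\infty$ with $\eps$ fixed, and $\sim$ means that the ratio tends to one. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

Section~2 describes the model and the procedures. Section~3 states the results and Section~4 discusses what remains open. The appendix contains all proofs.

\section{Model, prior and preliminaries}

Consider a connected graph on $n$ nodes whose Laplacian has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n$ and orthonormal eigenvectors $e_1,\ldots,e_n$. We assume the usual geometry condition: for fixed $C_1,C_2>0$, $i_0$ and $r\ge1$,
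\begin{equation}\label{geom}
C_1((i-1)/n)^{2/r}\le\lambda_i\le C_2((i-1)/n)^{2/r},\qquad i_0\le i\le n.
\end{equation}
At the nodes $v$ we observe independent $Y_v\sim\N(f_v,\Sigma)$ in $\LL_2(\mathbb T)$. The dimension $T=T_n\in\{1,2,\ldots,\infty\}$ of this space is finite for a discrete domain and infinite for a continuous one. The covariance is specified by summable eigenvalues $\kappa=(\kappa_1\ge\kappa_2\ge\cdots>0)$ and an orthonormal basis of eigenfunctions $\Psi=(\psi_j)$. Put $Az=\sum_j\kappa_j^{1/2}z_j\psi_j$. The reproducing kernel Hilbert space $\mathbb H$ of $\Sigma$ has norm $\|Az\|_{\mathbb H}=\|z\|$.

The graph Fourier coefficients $X_i=\sum_ve_i(v)Y_v$ are the columns of
\[
X=A(\Theta+G),
\]
where $G$ is a $T\times n$ array of independent standard normal variables. The $i$th column of $\Theta$ is written $\vartheta_i=(\vartheta_{ij})_{j\le T}$. The norm used for the loss is given by $\|f\|_n^2=n^{-1}\sum_v\|f_v\|_{\mathbb H}^2=n^{-1}\|\Theta\|^2$. For $\beta,\gamma,Q>0$, the class $\cH$ of Roy and Ghosal (2021) consists of those $f$ for which $\Theta$ lies in
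\[
\cE=\Big\{\Theta:\sum_{i,j}a_{ij}^2\vartheta_{ij}^2\le nQ^2\Big\},\qquad a_{ij}=w_ij^\gamma,\quad w_i^2=1+(n^{2/r}\lambda_i)^\beta .
\]
Throughout, $b=\beta/r$. The $w_i$ are nondecreasing, $w_1=1$, and $w_i\asymp i^b$ by \eqref{geom}.

Let $R_n=\inf_{\hat f}\sup_{f\in\cH}\E\|\hat f-f\|_n^2$ be the minimax risk when $(\kappa,\Psi)$ is known. It does not depend on $(\kappa,\Psi)$. We compare it with
\begin{equation}
R_n^*(\kappa)=\inf_{\hat f}\sup_{\Psi}\sup_{f\in\cH}\E\|\hat f-f\|_n^2,\qquad
R_n^*=\inf_{\hat f}\sup_{\kappa,\Psi}\sup_{f\in\cH}\E\|\hat f-f\|_n^2 .
\end{equation}
The class and the norm are always those of the true $(\kappa,\Psi)$. Clearly $R_n\le R_n^*(\kappa)\le R_n^*\le Q^2$. Some results assume that, for fixed $\alpha>0$ and $D\ge1$,
\begin{equation}\label{decay}
\kappa_k/\kappa_j\le D(j/k)^\alpha,\qquad j\le k .
\end{equation}
This covers polynomial and exponential decay. For $\kappa_j=j^{-\alpha}$ and for Brownian motion one can take $D=1$.

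Our procedures learn the covariance from the high graph frequencies. Fix $\eps\in(0,1/2]$. The \emph{blocks} are the nonempty sets $\mathbb N\cap[(1+\eps)^l,(1+\eps)^{l+1})$, $l\ge0$. Let $n_0$ be the largest integer not exceeding $\eps n$ that ends a block, let $n'=n-n_0$, and put
\[
S=\frac1{n'}\sum_{i>n_0}X_i\otimes X_i .
\]
If $T\le\eps^2n/100$, then $S$ is invertible almost surely. Define $\hat A$ from the ordered eigenvalues $\hat\kappa_j$ and the eigenvectors of $S$, as $A$ was defined from $\Sigma$. Let $Z$ have columns $\hat A^{-1}X_i$, $i\le n_0$. Any $T\times n_0$ matrix $\Lambda$, regarded as a value for the mean of $Z$, defines the functions $f_v=\sum_{i\le n_0}e_i(v)\hat A\Lambda_i$. A subscript $B$ selects the columns in the block $B$.

For a $p\times m$ matrix, let $\cS$ be the rule that replaces each nonzero singular value $z$ by $(z-\tau/z)_+$, where
\begin{equation}\label{tau}
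\tau=(1+5\eps)m+13d/\eps,\qquad d=p+\log^2n .
\end{equation}
This is an Efron--Morris rule. As in reduced rank regression (Bunea et al.\ (2011)), its threshold exceeds the operator norm of the noise. The estimator $\hat f^{(1)}$ applies $\cS$ to each $Z_B$. The estimator $\hat f^{(2)}$ also divides the rows into blocks, and applies $\cS$ to each resulting rectangle written as a single row. It is a penalized blockwise Stein rule (Cavalier and Tsybakov (2001)) in the estimated basis. Both estimators are set to zero if $T>\eps^2n/100$.

For the prior we take $\eps=1/2$ and make the $\Lambda_B$ independent. On a block of size $m$, choose a model $\nu$ from the following list, with probability $\pi(\nu)\propto e^{-20d_\nu}$.
\begin{itemize}
\item \emph{Series models}, indexed by integers $0\le J\le T$, with $d_\nu=Jm$. The first $J$ rows of $\Lambda_B$ have independent standard Cauchy entries and the other rows vanish.
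\item \emph{Factor models}, present if $T<\infty$ and indexed by $1\le J\le\min(m,T)$, with $d_\nu=J(m+T)$. Here $\Lambda_B=(1/m+1/T)^{1/2}U_1U_2^\top$, where $U_1$ is $T\times J$, $U_2$ is $m\times J$, and all their entries are independent standard Cauchy variables.
\end{itemize}
The posterior uses the likelihood $\exp(\langle Z,\Lambda\rangle-\|\Lambda\|^2/2)$. For known covariance we put $\hat A=A$, for any $T\le\infty$, and this is the ordinary posterior. Otherwise it is the empirical Bayes posterior with $S$ in place of $\Sigma$. None of these procedures uses $\beta$, $\gamma$, $Q$ or $r$.

\section{Main results}

We start with the known covariance. Let $t_n$ solve $\sum_{i,j}a_{ij}(t_n-a_{ij})_+=nQ^2$, and put $h_{ij}=(1-a_{ij}/t_n)_+$.

\begin{theorem}[Minimax risk: Known covariance]\label{known}
Uniformly in $1\le T\le\infty$, we have $R_n\sim n^{-1}\sum_{i,j}h_{ij}$ and
\[
R_n\asymp t_n^{-2}\asymp
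\begin{cases}
n^{-2b/(2b+1)},&\gamma>b,\\
\{n^{-1}\log(e\min(T,n))\}^{2b/(2b+1)},&\gamma=b,\\
\min\{n^{-2\gamma/(2\gamma+1)},\,(T^{1-\gamma/b}/n)^{2b/(2b+1)}\},&\gamma<b.
\end{cases}
\]
\end{theorem}

For $T=\infty$, the exponent of the minimax rate $R_n^{1/2}$ is thus $1/\{2+\max(1/b,1/\gamma)\}$. The exponent in Theorem~1 of Roy and Ghosal (2021) is $1/(2+1/b+1/\gamma)$, which is always smaller. Their rate is therefore a valid upper bound, but the lower bound does not hold. Their proof bounds the size of $\{(i,j):a_{ij}\le t\}$ by that of the enclosing rectangle, and then uses this bound as the exact order.

To describe the cost of not knowing the covariance, put
\[
\delta_n=\min(1,T/n),\qquad\Delta_n=\delta_n^{2(b+\gamma)/(2b+2\gamma+1)} .
\]

\begin{theorem}[Minimax rate: Unknown covariance]\label{rate}
Uniformly in $1\le T\le\infty$,
\begin{enumerate}
\item[(i)] $R_n^*\asymp R_n+\Delta_n$;
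\item[(ii)] $R_n^*(\kappa)\gtrsim R_n+\delta_n$ for every $\kappa$, and $R_n^*(\kappa)\asymp R_n+\delta_n$ under \eqref{decay}.
\end{enumerate}
\end{theorem}

The exponent in $\Delta_n$ involves the sum of the two smoothness indices. The reason is that the first $J$ graph frequencies span at most $J$ directions of $\LL_2(\mathbb T)$, and each unknown direction costs $T$ parameters. The two terms in (i) cross at
\begin{equation}\label{crit}
T\asymp n^{\gamma/\{(b+\gamma)(2b+1)\}}\ \text{ if }\gamma>b,\qquad T\asymp n^{1/(2b+2\gamma+2)}\ \text{ if }\gamma<b .
\end{equation}
Those in (ii) cross at $T\asymp n^{1/(2\min(b,\gamma)+1)}$. For $\gamma=b$ these critical dimensions are multiplied by positive powers of $\log n$. For example, if $b=1$ and $\gamma=2$, then $R_n\asymp n^{-2/3}$, against the earlier bound $n^{-4/7}$. This order is kept up to $T\asymp n^{2/9}$ for an arbitrary unknown covariance, and up to $T\asymp n^{1/3}$ under \eqref{decay}.

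Away from the critical dimension the constants can be found as well. For $y>0$ define
\[
\phi_y(M)=\sum_j\frac{y\,\sigma_j^2(M)}{y+\sigma_j^2(M)},\qquad\Gamma_n(y)=\frac{T}{ny}\sup_{\Theta\in\cE}\phi_y(\Theta).
\]

\begin{theorem}[Exact constants]\label{exact}
Let $T=o(n)$.
\begin{enumerate}
\item[(i)] If $\Delta_n/R_n\to0$, then $R_n^*\sim R_n$. If $\Delta_n/R_n\to\infty$, then $R_n^*\sim\Gamma_n(T)$.
\item[(ii)] Assume \eqref{decay}. If $\delta_n/R_n\to0$ and $D=1$, then $R_n^*(\kappa)\sim R_n$. If $\delta_n/R_n\to\infty$, then $R_n^*(\kappa)\sim\Gamma_n(n)$, whatever the values of $D$ and $\alpha$.
\end{enumerate}
\end{theorem}

The rates, and the constant below the critical dimension, come from the following bounds.

\begin{theorem}[Adaptation to smoothness and covariance]\label{adapt}
Fix $\eps\in(0,1/2]$. For all $\beta,\gamma,Q>0$ and all large $n$, uniformly in $T,\kappa,\Psi$ and $f\in\cH$,
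\[
\E\|\hat f^{(1)}-f\|_n^2\le(1+C\eps)R_n+C_\eps\Delta_n .
\]
If \eqref{decay} holds, then also $\E\|\hat f^{(2)}-f\|_n^2\le(1+C\eps)D^{1/\alpha}R_n+C_\eps\delta_n$.
\end{theorem}

The proof rests on two lemmas. The first is an oracle inequality. The corresponding inequality of Matsuda (2022) needs $m>p+1$ and white noise, and has remainder $2p(p+1)$. We need matrices of any shape, noise that is only nearly white, and a remainder that is small for signals of low rank.

\begin{lemma}\label{oracle}
Let $M$ be a $p\times m$ matrix with $p,m\le n^2$. Let $\xi$ be a centered Gaussian matrix whose entries have joint covariance between $(1-\eps)\I$ and $(1+\eps)\I$. Then, up to a negligible term that does not depend on $M$,
\[
\E\|\cS(M+\xi)-M\|^2\le(1+C\eps)\phi_m(M)+\frac C\eps\min\Big\{\phi_d(M),\frac dm\phi_m(M)\Big\}.
\]
\end{lemma}

The second lemma shows that smoothness survives the change to the estimated basis, even when individual eigenfunctions cannot be estimated. Its proof uses a Sylvester equation, as in relative perturbation theory (Li (1998); see Jirak and Wahl (2018) for covariance operators).

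\begin{lemma}\label{white}
Let $T\le\eps^2n/100$, $\Theta\in\cE$ and $n$ be large. Write $S=A(\I+E)A^*$ and $V=\hat A^{-1}A$. There is a number $\eta\le\eps/2$, with $\eta^2\le CT/n+o(R_n)$, such that $\|E\|_{\op}\le\eta$ except with negligible probability. When $\|E\|_{\op}\le\eta$, the eigenvalues of $VV^\top$ and of its inverse lie in $[1-\eps,1+\eps]$. If moreover \eqref{decay} holds and $\rho=(1+\eps)D^{1/\alpha}$, then for every nondecreasing $\omega:\mathbb N\to[0,1]$ and every $z\in\mathbb R^T$,
\begin{equation}\label{transfer}
\sum_j\omega(\lceil j/\rho\rceil)(Vz)_j^2\le(1+\eps)^2\sum_j\omega(j)z_j^2+C_\eps\eta^2\|z\|^2 .
\end{equation}
\end{lemma}

The prior of Section~2 attains all three rates, without being told whether \eqref{decay} holds.

\begin{theorem}[Posterior contraction]\label{post}
For all $\beta,\gamma,Q>0$, the following hold uniformly in the covariance and in the true $f^*\in\cH$.
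\begin{enumerate}
\item[(i)] If the covariance is known and $T\le\infty$, then $\E\int\|f-f^*\|_n^2\,d\Pi(f|Y)\lesssim R_n$.
\item[(ii)] If it is unknown and $T\le n/400$, then $\int\|f-f^*\|_n^2\,d\Pi(f|Y)=O_P(R_n+\Delta_n)$. Under \eqref{decay} the same integral is $O_P(R_n+\delta_n)$.
\end{enumerate}
\end{theorem}

By Markov's inequality, the posterior contracts at the minimax rate in each case. Part (i) improves the rates in Theorems~2 and~4 of Roy and Ghosal (2021) by a power of $n$. Block priors were used to remove logarithmic factors by Gao and Zhou (2016). Our proof combines dimension penalties, as in Gao et al.\ (2020), with the variational bound for heavy-tailed priors used by Dalalyan and Tsybakov (2008).

For $T=\infty$, Theorem~\ref{rate} shows that no estimator is uniformly consistent in $\|\cdot\|_n$ when the eigenfunctions are unknown, even if the eigenvalues are given. The situation is different for the loss $n^{-1}\sum_v\|\hat f_v-f_v\|_{\LL_2}^2$. Let $\tilde R_n$ be the minimax risk over $\cH$ for this loss when the covariance is known.

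\begin{theorem}[Continuous domain]\label{cont}
Let $T=\infty$ and let $\kappa$ be any fixed summable sequence of eigenvalues, on which constants may now depend. Then $\tilde R_n\asymp n^{-2b/(2b+1)}$. For each $\eps\in(0,1/2]$ there is an estimator, not depending on $\kappa,\Psi,\beta,\gamma,Q$ or $r$, whose $\LL_2$-risk for large $n$ is at most $(1+C\eps)\tilde R_n$, uniformly in $\Psi$ and $f\in\cH$.
\end{theorem}

\section{Discussion}

Smoothness over the graph turns the high graph frequencies into approximate replicates of the noise. The results above measure how far these replicates can replace a known covariance. Several questions remain. At the critical dimension we have the rate but not the constant. Above it, the estimators that attain the constants are designed for that regime, and we do not claim that they adapt. For a given spectrum that violates \eqref{decay}, the additional risk lies between the orders $\delta_n$ and $\Delta_n$, and we have not determined it in general. Theorem~\ref{post} concerns rates only, and we have not studied the coverage of credible sets.

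\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $x=\log^2n$. For $T\le n$ put $J_*=(n/T)^{1/(2b+2\gamma+1)}$, so that $n\Delta_n=TJ_*$. For a block $B$ we write $k$ for its first index and $m$ for its size, so $m\le k$. Each dyadic interval meets at most $C_\eps$ blocks. We use four standard facts.

(a) Let $G$ be a $p\times m$ standard Gaussian matrix and $y\ge0$. Then $\|G\|_{\op}>\sqrt m+\sqrt p+y$ has probability at most $e^{-y^2/2}$. If $p\le m$, so does $\sigma_p(G)<\sqrt m-\sqrt p-y$ (Davidson and Szarek (2001), Theorem II.13). By Anderson's inequality, the first bound also holds when the covariance of the entries is at most $\I$.

(b) If $u\ge0$ is nonincreasing and $\rho\ge1$, then $\sum_ju(\lceil j/\rho\rceil)\le\rho\sum_ju(j)$. This is clear for $u(j)=\one\{j\le J\}$ and extends to mixtures. In particular, replacing each index by the first index of its block increases $\sum_ju(j)$ by a factor of at most $1+\eps$.

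(c) The ridge regression formula gives $\phi_y(M)=\min_H\{\|M-HM\|^2+y\|H\|^2\}$. The function $\phi_y$ increases with $y$, and $\phi_y(VM)\le\max(1,\|V\|_{\op}^2)\phi_y(M)$. Interlacing of singular values, and Mirsky's inequality $\sum_j\{\sigma_j(M+M')-\sigma_j(M)\}^2\le\|M'\|^2$, give
\[
\phi_y(M+M')\le\phi_y(M)+y\operatorname{rank}M',\qquad\phi_y(M+M')^{1/2}\le\phi_y(M)^{1/2}+\|M'\|.
\]

(d) Suppose that a parameter set lies in $\{\|M\|^2\le Cn\}$. Let a prior have $\E\|M\|^4\lesssim n^2$ and give negligible mass to the complement of this set. Then the minimax risk for squared error is at least the Bayes risk minus a negligible term. To see this, project the estimator on the ball and use the Cauchy--Schwarz inequality on the complement.

\begin{proof}[Proof of Theorem~\ref{known}]
Let $\cN(t)=\#\{(i,j):a_{ij}\le t\}$. For $1\le u\le n^b$ we have $\#\{i:w_i\le u\}\asymp u^{1/b}$. Hence
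\begin{equation}\label{count}
\cN(t)\asymp t^{1/b}\sum_{j\le\min(T,t^{1/\gamma})}j^{-\gamma/b},\qquad1\le t\le n^b .
\end{equation}
For $2\le t\le n^b$ this implies $\cN(t/2)\gtrsim\cN(t)$, and $\cN(u)\lesssim(u/t)^{1/b}\cN(t)$ for $u\le t$. So for a small constant $c$, a fixed proportion of the $a_{ij}\le t$ lie in $(ct,t/2]$. Therefore
\[
\sum a_{ij}(t-a_{ij})_+\asymp t^2\cN(t),\qquad\sum(1-a_{ij}/t)_+\asymp\cN(t).
\]
The first sum is bounded at $t=2$ and is $\gtrsim n^{2b+1}$ at $t=n^b$. Thus for large $n$ we have $2\le t_n\le n^b$ and $\sum h_{ij}\asymp\cN(t_n)\asymp n/t_n^2$. With $J=\min(T,t^{1/\gamma})$, the sum in \eqref{count} has order $1$, $\log(eJ)$ or $J^{1-\gamma/b}$ in the three cases. Solving $t_n^2\cN(t_n)\asymp n$ gives the stated orders of $t_n^{-2}$. In all cases $n/t_n^2\gtrsim n^{1/(2b+1)}$.

The definition of $t_n$ says that $nQ^2/t_n^2=\sum h_{ij}(1-h_{ij})$. So for $\Theta\in\cE$,
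\begin{equation}\label{pinsker}
\sum\{(1-h_{ij})^2\vartheta_{ij}^2+h_{ij}^2\}\le nQ^2/t_n^2+\sum h_{ij}^2=\sum h_{ij}.
\end{equation}
The left side is the risk of the linear estimator with weights $h_{ij}$, so $nR_n\le\sum h_{ij}$.

Conversely, take independent $\vartheta_{ij}\sim\N(0,(1-\eps)v_{ij})$ with $v_{ij}=h_{ij}/(1-h_{ij})$. The Bayes risk is at least $(1-\eps)\sum h_{ij}$. We have $\sum a_{ij}^2v_{ij}=nQ^2$ and $a_{ij}^2v_{ij}\le t_n^2/4$. Bernstein's inequality for weighted chi-square sums bounds the prior mass outside $\cE$ by $\exp(-c\eps^2nQ^2/t_n^2)$, which is negligible. Apply (d) and let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{oracle}]
In this proof let $Z=M+\xi$. For symmetric $0\le H\le\I$ put $F(H)=\|(\I-H)Z\|^2+2\tau\tr H$. In an eigenbasis of $ZZ^\top$, with eigenvalues $z_j^2$, we have $F(H)\ge\sum_j\{z_j^2(1-H_{jj})^2+2\tau H_{jj}\}$, with equality for diagonal $H$. Hence $\cS(Z)=\hat HZ$ for a minimizer $\hat H$ of $F$, and $\|(\I-\hat H)Z\|_{\op}\le\sqrt\tau$. Expanding the square gives, for every $H$,
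\begin{equation}\label{ident}
\|HZ-M\|^2=F(H)-\|\xi\|^2-2\tr\{H(\tau\I-\xi\xi^\top)\}-2\langle(\I-H)M,\xi\rangle .
\end{equation}

Let $P$ project on the row space of $M$, which has dimension at most $p$. By (a), with probability at least $1-2e^{-x/2}$,
\[
\|\xi\|_{\op}^2\le(1+3\eps)m+5d/\eps,\qquad\|\xi P\|_{\op}\le3\sqrt d\le\sqrt\tau .
\]
Work on this event. Since $3\sqrt{d\tau}\le\eps\tau/2+9d/(2\eps)$, the choice \eqref{tau} ensures that $\tau\ge\|\xi\|_{\op}^2+3\sqrt{d\tau}$.

Write $\sigma_j=\sigma_j(M)$. Let $P_1$ project on the $J$ right singular vectors of $M$ with $\sigma_j^2>\tau$, and put $M_2=M-MP_1$. Then
\begin{gather*}
|\langle(\I-\hat H)MP_1,\xi\rangle|=|\langle(\I-\hat H)(Z-\xi)P_1,\xi P_1\rangle|\le6J\sqrt{d\tau},\\
|\langle\hat HM_2,\xi\rangle|\le\|M_2P\xi^\top\|_{\op}\tr\hat H\le3\sqrt{d\tau}\,\tr\hat H\le\tr\{\hat H(\tau\I-\xi\xi^\top)\}.
\end{gather*}
Insert these bounds in \eqref{ident}, and use $F(\hat H)\le F(H)$ for $H=MM^\top(MM^\top+\tau\I)^{-1}$. This gives
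\[
\|\hat HZ-M\|^2\le U:=F(H)-\|\xi\|^2-2\langle M_2,\xi\rangle+12J\sqrt{d\tau}.
\]
Both the loss and $|U|$ are always at most $C(p\tau+\|\xi\|^2)$. So the risk exceeds $\E U$ by at most a negligible term.

Now $\E\xi\xi^\top\ge(1-\eps)m\I$, $J\le2\tr H$, and $\|(\I-H)M\|^2+\tau\tr H^2=\tau\tr H$. Therefore
\begin{align*}
\E U&\le\|(\I-H)M\|^2-(1-\eps)m\tr(2H-H^2)+(2\tau+24\sqrt{d\tau})\tr H\\
&\le\{3\tau-2(1-\eps)m+24\sqrt{d\tau}\}\tr H
\le\{(1+C\eps)m+Cd/\eps\}\sum_j\frac{\sigma_j^2}{\tau+\sigma_j^2}.
\end{align*}
The claim follows because $\tau\ge\max(m,d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{white}]
Let $\Theta'$ and $G'$ consist of the columns $i>n_0$. Then $\I+E=(\Theta'+G')(\Theta'+G')^\top/n'$, where $n'\ge n/2$ and $\|\Theta'\|^2\le C_\eps n^{1-2b}=o(nR_n)$. By (a) we may take
\[
\eta=3\{(\sqrt T+\sqrt x)/\sqrt{n'}+C_\eps n^{-b}\},
\]
which has the stated properties. The eigenvalue bounds follow from $V^\top V=(\I+E)^{-1}$.

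Let $K=A^*A$ and $\hat K=\hat A^*\hat A$ be the diagonal matrices of eigenvalues. Since $S=\hat A\hat A^*$,
\[
V(\I+E)=\hat A^*(A^*)^{-1}=\hat KVK^{-1}.
\]
Also $S\le(1+\eta)\Sigma$, so $\hat\kappa_l\le(1+\eta)\kappa_l$ for all $l$. Let $P_J$ project on the first $J$ coordinates. Let $W$ be the submatrix of $V$ with columns $j\le J$ and rows $l>J'$, and suppose that $\kappa_l\le q\kappa_J$ for all $l>J'$. Restricting $V=\hat KVK^{-1}-VE$ to this submatrix gives
\begin{equation}\label{sylv}
\|W\|_{\op}\le(1+\eta)q\|W\|_{\op}+\|V\|_{\op}\|EP_J\|_{\op}.
\end{equation}
Under \eqref{decay} we may take $J'=\rho J$ and $q=(1+\eps)^{-\alpha}$. As $\|W\|_{\op}\le\|V\|_{\op}$, we get $\|W\|_{\op}\le2\eta\|V\|_{\op}/(1-q)\le C_\eps\eta$. Hence
\[
\Big\{\sum_{j>\rho J}(Vz)_j^2\Big\}^{1/2}\le\|V\|_{\op}\Big\{\sum_{j>J}z_j^2\Big\}^{1/2}+C_\eps\eta\|z\|,
\]
and this also holds for $J=0$. Squaring proves \eqref{transfer} for $\omega(j)=\one\{j>J\}$. A general $\omega$ is a mixture of these indicators with total weight at most one.
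\end{proof}

\begin{proof}[Proof of Theorem~\ref{adapt}]
If $T>\eps^2n/100$, the risk is at most $Q^2\le C_\eps\delta_n\le C_\eps\Delta_n$. Otherwise let $\Theta_0$ and $G_0$ consist of the first $n_0$ columns. Then $Z=V\Theta_0+VG_0$, with $V$ independent of $G_0$. An estimate $\hat\Lambda$ has loss
\[
n\|\hat f-f\|_n^2=\|V^{-1}(\hat\Lambda-V\Theta_0)\|^2+\|\Theta'\|^2=\|V^{-1}(\hat\Lambda-Z)+G_0\|^2+\|\Theta'\|^2 .
\]
For any estimate built from $\cS$, the norm $\|\hat\Lambda-Z\|$ is bounded by a power of $n$. Also $\|V^{-1}\|_{\op}^2=\|\I+E\|_{\op}$ has moments bounded by powers of $n$. So events of negligible probability contribute negligibly to the risk. It thus suffices, at the cost of a factor $1+\eps$ and a term $o(nR_n)$, to bound $\E\|\hat\Lambda-V\Theta_0\|^2$ for fixed $V$ as in Lemma~\ref{white}. Lemma~\ref{oracle} then applies to every submatrix of $Z$.

Consider $\hat f^{(1)}$. On each block use (c) with $H=\operatorname{diag}(h_{kj})_j$. Replacing $h_{ij}$ by $h_{kj}$ decreases the bias, so (b), \eqref{pinsker} and Theorem~\ref{known} give
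\[
\sum_B\phi_m(V\Theta_B)\le(1+\eps)^2\sum h_{ij}\le(1+C\eps)nR_n .
\]
It remains to bound $\sum_B\phi_d(\Theta_B)$, where $d=T+x$. If $T\le x$, this is at most $C_\eps x^2\log n=o(nR_n)$. If $T>x$, then $d\le2T$. Since $\Theta_B$ has rank at most $k$, we have $\phi_d(\Theta_B)\le2Tk$. Splitting off the first $J$ rows also gives $\phi_d(\Theta_B)\le2TJ+nQ^2w_k^{-2}(J+1)^{-2\gamma}$. Take $J=\lfloor J_*(J_*/k)^{2b/(2\gamma+1)}\rfloor$ to obtain
\begin{equation}\label{price}
\phi_d(\Theta_B)\lesssim T\min\{k,\,J_*(J_*/k)^{2b/(2\gamma+1)}\}.
\end{equation}
These bounds decay geometrically on both sides of $k=J_*$. Their sum is at most $C_\eps TJ_*=C_\eps n\Delta_n$.

For $\hat f^{(2)}$ we have $p=1$, so the terms $\phi_d$ total at most $C_\eps x\log^2n=o(nR_n)$. Put $h'_{ij}=h_{i,\lceil j/\rho\rceil}$. Let $\bar h_{ij}\ge h'_{ij}$ be the value of $h'$ at the first corner of the rectangle containing $(i,j)$. By (c), the terms $\phi_m$ total at most
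\[
\sum\{(1-h'_{ij})^2(V\vartheta_i)_j^2+\bar h_{ij}^2\}.
\]
Apply \eqref{transfer} to each column with $\omega(j)=(1-h_{ij})^2$, and apply (b) three times to $\sum\bar h_{ij}^2$. The total is then at most
\begin{equation}\label{second}
(1+\eps)^2\rho\sum\{(1-h_{ij})^2\vartheta_{ij}^2+h_{ij}^2\}+C_\eps\eta^2\sum_i\|\vartheta_i\|^2 .
\end{equation}
By \eqref{pinsker} this is at most $(1+C\eps)D^{1/\alpha}nR_n+C_\eps T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
The upper bounds follow from Theorem~\ref{adapt}, and $R_n$ is a lower bound for both risks.

For the lower bound in (ii), we rotate the eigenfunctions and keep the eigenvalues fixed; compare Wahl (2020) for principal components. Fix integers $J<T'\le T$, and fix $\Theta\in\cE$ vanishing below row $J$. Only the first $T'$ vectors of a reference basis will be rotated, so the other coordinates can be ignored. For a $(T'-J)\times J$ matrix $\Omega$, with rows indexed by $J<l\le T'$, define the $T'\times T'$ matrix $L=L(\Omega)$ by
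\[
L_{lj}=\Omega_{lj},\qquad L_{jl}=-(\kappa_l/\kappa_j)\Omega_{lj},\qquad j\le J<l,
\]
with all other entries zero. With $K=\operatorname{diag}(\kappa_j)$, the matrix $K^{1/2}LK^{-1/2}$ is skew-symmetric, so its exponential is orthogonal. Rotating the basis by this exponential changes $A$ to $Ae^L$. In the reference coordinates we therefore observe $e^L(\Theta+G)$. If $\|L\|\le\zeta\le1$, then $n$ times the loss is at least $e^{-2\zeta}$ times the squared error in estimating $e^L\Theta$.

Write $\Theta=\sum_{j\le J}\sigma_ju_jv_j^\top$ for a singular value decomposition, with $u_j\in\mathbb R^J\subset\mathbb R^{T'}$. Let row $l$ of $\Omega$ be $\sum_j\omega_{lj}u_j^\top$. Give the $\omega_{lj}$ independent densities $c^{-1}\cos^2(\pi\omega/2c)$ on $[-c,c]$, where $c=\pi/\sqrt{\eps n}$. Each density has Fisher information $\eps n$, and we may take $\zeta=\pi\{2JT'/(\eps n)\}^{1/2}$, provided this is at most one.

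Let $\partial$ denote differentiation in $\omega_{lj}$. From $\partial e^L=\int_0^1e^{sL}(\partial L)e^{(1-s)L}ds$, both $\partial e^L$ and $F=e^{-L}\partial e^L$ are within $C\zeta$ of $\partial L$ in Euclidean norm. We have $\|(\partial L)\Theta\|=\sigma_j$. Since all the ratios $\kappa_l/\kappa_j$ in $L$ lie in $(0,1]$, we also have $\|\partial L+\partial L^\top\|^2\le2$. The Fisher information of the data about $\omega_{lj}$ is therefore
\[
\|F\Theta\|^2+\frac n2\|F+F^\top\|^2\le\sigma_j^2+n(1+C\zeta).
\]
The quantities $g_{lj}=(e^L\Theta v_j)_l$ are orthonormal coordinates of $e^L\Theta$, and $\partial g_{lj}=\sigma_j(1+O(\zeta))$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $g_{lj}$ below by $(\E\,\partial g_{lj})^2$, divided by the sum of the expected information of the data and the information of the prior. Apply it conditionally on the other coordinates of $\Omega$, and sum over $l$ and $j$:
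\begin{equation}\label{trees}
nR_n^*(\kappa)\ge(1-\eps-C\zeta)(T'-J)\sum_j\frac{\sigma_j^2}{n+\sigma_j^2}.
\end{equation}
Take $J=1$, $\vartheta_{11}=\sqrt nQ$, $\eps=1/4$ and $T'=\min(T,\lfloor c'n\rfloor)$ for a small constant $c'$. This gives $R_n^*(\kappa)\gtrsim\delta_n$ for $T\ge2$. For $T=1$, use $R_n\gtrsim1/n$.

For (i), the case $T>n$ follows from (ii). Let $T\le n$ and $\kappa\equiv1$. The problem is then to estimate $M=\Psi\Theta$ in white noise under squared error. Let $M$ have independent random signs times $c$ in its first $J=\lfloor J_*\rfloor$ columns, and zeros elsewhere. Choose $\Psi$ so that these columns lie in the span of its first $\min(J,T)$ vectors. For a small constant $c$,
\[
\sum a_{ij}^2\vartheta_{ij}^2\le w_J^2J^{2\gamma}c^2JT\le nQ^2 .
\]
Each sign contributes a positive constant to the Bayes risk, so $nR_n^*\gtrsim JT\asymp n\Delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
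The first assertions of (i) and (ii) follow from Theorem~\ref{adapt} by letting $\eps\downarrow0$. For the others we prove bounds with relative error $C\eps+o(1)$, which suffices.

\emph{Part (i), upper bound.} Let $\Delta_n/R_n\to\infty$. By \eqref{crit}, $T/n^{1/(2b+2\gamma+2)}\to\infty$, which means that $T/J_*\to\infty$. A matrix with $\lfloor J_*\rfloor$ diagonal entries $c\sqrt T$ shows that $n\Gamma_n(T)\gtrsim TJ_*$.

Modify $\hat f^{(1)}$ by merging the blocks contained in $[1,\eps^2T]$, and applying $\cS$ to the transpose of the merged matrix. In Lemma~\ref{oracle} we now have $m=T$ and $d\le2\eps^2T$. These columns therefore contribute at most $(1+C\eps)\phi_T(\Theta)\le(1+C\eps)n\Gamma_n(T)$. The other blocks have $k\ge\eps^2T/2$. By \eqref{price} they contribute $O(nR_n)+o(TJ_*)=o(TJ_*)$.

\emph{Part (i), lower bound.} Take $\kappa\equiv1$ and any $\Theta\in\cE$. Let $\Theta^\circ$ consist of its first $J=\lfloor\eps^2T/4\rfloor$ rows. In the remaining rows, the columns $i\le\eps J_*$ have rank at most $\eps J_*$. The other columns of these rows have squared norm at most $Cn(\eps J_*)^{-2b}J^{-2\gamma}=o(TJ_*)$. By (c),
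\[
\phi_T(\Theta)\le(1+\eps)\phi_T(\Theta^\circ)+2\eps TJ_* .
\]
Use the prior $M=(1-\eps)T^{-1/2}U\Theta^\circ$, where $U$ is a $T\times J$ standard Gaussian matrix. The rows of $M$ are independent Gaussian vectors, and the Bayes risk is $\phi_T((1-\eps)\Theta^\circ)\ge(1-\eps)^2\phi_T(\Theta^\circ)$.

By (a), the matrix $(1-\eps)T^{-1/2}U$ is a contraction except with the negligible probability $e^{-\eps^2T/8}$. Its QR decomposition then has an upper triangular factor $R$ with $\|R\|_{\op}\le1$. Such an $R$ does not increase any tail sum $\sum_{j>l}z_j^2$, $l\ge0$, and hence does not increase $\sum_jj^{2\gamma}z_j^2$. Extend the orthonormal factor to a basis $\Psi$. In this basis $M$ has coefficients $R\Theta^\circ$, padded with zeros, and these lie in $\cE$. Now apply (d) and take the supremum over $\Theta$.

\emph{Part (ii), lower bound.} Let $\delta_n/R_n\to\infty$. By Theorem~\ref{known}, $T/n^{1/(2\gamma+1)}\to\infty$ and $n^{-2b}=o(T/n)$. Also $nQ^2/(1+Q^2)\le\sup_{\cE}\phi_n\le nQ^2$, so $n\Gamma_n(n)\asymp T$. By (c), deleting all rows below row $J$ changes $\phi_n(\Theta)^{1/2}$ by at most $\sqrt nQJ^{-\gamma}$. Fix $J$ with $J^{-\gamma}\le\eps$ and use \eqref{trees} with $T'=T$. Since $T=o(n)$, we have $\zeta\to0$, and the lower bound follows.

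\emph{Part (ii), upper bound.} Let $p$ be a fixed integer that ends a block, and treat the columns $i>p$ as in $\hat f^{(2)}$. By \eqref{second}, restricted to these columns, they contribute at most $o(T)+C_\eps Tp^{-2b}$. Choose $p$ so that this is at most $\eps T$ for large $n$. In the first $p$ columns of $Z$, leave the rows $j\le J'=\eps T/p$ unchanged, at a cost of at most $2\eps T$. Apply $\cS$ to the transpose of the remaining part. By Lemma~\ref{oracle} this costs at most $(1+C\eps)\phi_T(M)+o(T)$, where $M$ is the corresponding part of $V\Theta$.

Put $J=\lfloor cT\rfloor$, with $c\le\eps^2$ so small that \eqref{decay} gives $\kappa_l\le\eps\kappa_J$ for $l>J'$. Let $W$ be as in \eqref{sylv}, and let $\Theta^\circ$ be the upper left $J\times p$ corner of $\Theta$. Then $\|M-W\Theta^\circ\|^2\le2nQ^2J^{-2\gamma}=o(T)$.

To bound $W$, split $G'$ into its first $J$ rows $G_1$ and the rest $G_2$. Given $G_1$, the matrix $G_2G_1^\top$ has the law of a $(T-J)\times J$ standard Gaussian matrix times $(G_1G_1^\top)^{1/2}$. Since $n'\ge(1-\eps)n$, fact (a) gives, except with negligible probability,
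\[
\|G_1G_1^\top/n'-\I\|_{\op}\le C\eps\sqrt{T/n},\qquad\|G_2G_1^\top/n'\|_{\op}\le(1+C\eps)\sqrt{T/n}.
\]
The terms of $E$ that involve $\Theta'$ have operator norm at most $C_\eps n^{-b}=o(\sqrt{T/n})$. Thus $\|EP_J\|_{\op}\le(1+C\eps)\sqrt{T/n}$. By \eqref{sylv} with $q=\eps$, a bound of the same form holds for $\|W\|_{\op}$. Now (c) gives
\[
\phi_T(M)\le(1+C\eps)\phi_T(\sqrt{T/n}\,\Theta)+o(T)=(1+C\eps)\frac Tn\phi_n(\Theta)+o(T).
\]
The right side is at most $(1+C\eps)n\Gamma_n(n)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{post}]
For unknown covariance, condition on $V$ and work on the event of Lemma~\ref{white}. For known covariance $V=\I$, and \eqref{transfer} holds with $\rho=1$ and $\eta=0$. The posterior factorizes over blocks, and
\[
n\|f-f^*\|_n^2\le\tfrac32\sum_B\|\Lambda_B-V\Theta_B\|^2+o(nR_n).
\]
Consider one block, with data $M+\xi$, where $M=V\Theta_B$. Drop the subscript of $\Lambda_B$, and let $\mathcal R_B$ be the expected posterior mean of $\|\Lambda-M\|^2$.

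Let $W_\nu$ be the squared norm of the first $J$ rows of $\xi$ for a series model, and $J\|\xi\|_{\op}^2$ for a factor model. If $\Lambda$ and $\Lambda_0$ belong to the models $\nu$ and $\nu_0$, then
\begin{equation}\label{noise}
\langle\xi,\Lambda-\Lambda_0\rangle\le\|\Lambda-\Lambda_0\|(W_\nu+W_{\nu_0})^{1/2}\le\tfrac18\|\Lambda-\Lambda_0\|^2+2W_\nu+2W_{\nu_0}.
\end{equation}
For two series models this is the Cauchy--Schwarz inequality. For two factor models it follows from the bound on the rank of $\Lambda-\Lambda_0$. In the mixed case, use the first argument on the rows of the series model and the second on the remaining rows.

By (a), $2W_\nu\le18d_\nu+9y^2$ for a series model and $2W_\nu\le9d_\nu+9Jy^2$ for a factor model, except with probability $e^{-y^2/2}$. Hence $\E W_\nu\lesssim d_\nu$, and $\E(2W_\nu-19d_\nu)_+$ is at most $18e^{-d_\nu/18}$ or $18Je^{-(m+T)/2}$ respectively. These bounds have a bounded sum over $\nu$. As $\pi(\nu)\le e^{-20d_\nu}$ and $\sum_\nu e^{-d_\nu}\le2$, we get $\E\log\sum_\nu\pi(\nu)e^{2W_\nu}\le C$.

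Let $\mu$ be a distribution on the parameters of one model $\nu_0$, under which the mean $\Lambda_0$ of $\Lambda$ belongs to that model. The posterior is proportional to $e^\ell d\Pi$, with $\ell=\langle\xi,\Lambda-\Lambda_0\rangle-\|\Lambda-M\|^2/2$. Jensen's inequality and \eqref{noise} give respectively
\begin{gather*}
\log\int e^\ell d\Pi\ge-\tfrac12\int\|\Lambda-M\|^2d\mu-\mathrm{KL}(\mu,\Pi),\\
\log\int e^{\ell+\|\Lambda-M\|^2/4}d\Pi\le\tfrac14\|\Lambda_0-M\|^2+2W_{\nu_0}+\log\sum_\nu\pi(\nu)e^{2W_\nu},
\end{gather*}
where KL is the Kullback--Leibler divergence. Subtract the first from the second and use Jensen's inequality again:
\begin{equation}\label{var}
\mathcal R_B\lesssim1+d_{\nu_0}+\int\|\Lambda-M\|^2d\mu+\mathrm{KL}(\mu,\Pi).
\end{equation}

For $0<c\le1$, the divergence of the uniform law on $[z-c,z+c]$ from the Cauchy law is at most $1+\log(1/c)+\log(1+z^2)$. In a series model, take independent uniform laws with $c=1$, centered at the entries of $M$. Then \eqref{var} gives
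\begin{equation}\label{ser}
\mathcal R_B\lesssim1+\sum_{j\le J}\sum_i\{1+\log(1+M_{ji}^2)\}+\sum_{j>J}\sum_iM_{ji}^2 .
\end{equation}
In a factor model, write $\sigma_j=\sigma_j(M)$ and $s_j^2=\sigma_j/\sqrt{m+T}$. Center the $j$th columns of $U_1$ and $U_2$ at $s_j\sqrt T$ and $s_j\sqrt m$ times the $j$th left and right singular vectors of $M$. Use independent uniform laws with $c=(1+s_j^2)^{-1/2}$ in these columns. Then $\Lambda_0$ is the best approximation of $M$ of rank at most $J$, and $\int\|\Lambda-\Lambda_0\|^2d\mu\le J(m+T)$. By concavity of the logarithm, the $j$th pair of columns adds at most $(m+T)\{1+\frac32\log(1+s_j^2)\}$ to the divergence. Thus
\begin{equation}\label{fac}
\mathcal R_B\lesssim1+(m+T)\sum_{j\le J}\Big\{1+\log\Big(1+\frac{\sigma_j^2}{m+T}\Big)\Big\}+\sum_{j>J}\sigma_j^2 .
\end{equation}
For $J=0$ this is the same as \eqref{ser}.

For $t\ge1$ put $\omega_{ij}=\min(1,a_{ij}^2/t^2)$ and $u_{ij}(t)=\log(e/\omega_{ij})\one\{a_{ij}\le t\}$. Let $J_k$ be the number of $j\le T$ with $a_{kj}\le t$. By the bounds on $\cN$ in the proof of Theorem~\ref{known},
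\[
\sum u_{ij}(t_n)=\cN(t_n)+2\int_1^{t_n}\cN(u)\frac{du}u\lesssim nR_n .
\]
We shall use $\log(1+z)\le\log(1/\omega)+\omega z$, valid for $z\ge0$ and $0<\omega\le1$.

Suppose first that the covariance is known or that \eqref{decay} holds. Use \eqref{ser} with $t=t_n$, $J=\min(T,\lfloor\rho J_k\rfloor)$ and the weights $\omega_{k,\lceil j/\rho\rceil}$. By (b) and \eqref{transfer},
\[
\sum_B\mathcal R_B\lesssim\log n+\sum u_{ij}(t_n)+n/t_n^2+n\eta^2\lesssim n(R_n+\eta^2).
\]
This proves (i) and the second assertion of (ii).

For an arbitrary unknown covariance, use \eqref{fac} with $t=\min(t_n,J_*^{b+\gamma})$ and $J=\min(m,J_k)$. By the Eckart--Young theorem, $\sum_{j>l}\sigma_j^2(V\Theta_B)\le\frac32\sum_{j>l}\sum_{i\in B}\vartheta_{ij}^2$ for every $l\ge0$. As $\omega_{kj}$ increases with $j$, it follows that $\sum_B\sum_j\omega_{kj}\sigma_j^2(V\Theta_B)\lesssim n/t^2$. Therefore
\[
\sum_B\mathcal R_B\lesssim\log n+n/t^2+\sum u_{ij}(t_n)+T\sum_B\sum_{j\le k}u_{kj}(J_*^{b+\gamma}).
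\]
Put $y_k=(J_*^{b+\gamma}/w_k)^{1/\gamma}\asymp J_*(J_*/k)^{b/\gamma}$. Since $\sum_{j\le z}\log(z/j)\le z$, the last inner sum is $\lesssim\min(k,y_k)\{1+\log_+(y_k/k)\}$. These terms decay geometrically on both sides of $k=J_*$ and sum to $O(J_*)$. The total is $\lesssim n(R_n+\Delta_n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cont}]
The loss is $n^{-1}\sum\kappa_j(\hat\vartheta_{ij}-\vartheta_{ij})^2$. Put $c_{ij}=a_{ij}\kappa_j^{-1/2}$, let $t$ solve $\sum\kappa_jc_{ij}(t-c_{ij})_+=nQ^2$, and redefine $h_{ij}=(1-c_{ij}/t)_+$. Only indices $i\lesssim t^{1/b}$ contribute. Summability of $\kappa$ gives $n\lesssim t^{2+1/b}$, and the terms with $j=1$ give the reverse bound. With $N=n^{1/(2b+1)}$, we conclude that $\sum\kappa_jh_{ij}\asymp N$ and that $h_{ij}=0$ for $i>CN$. The last two paragraphs of the proof of Theorem~\ref{known} apply with the weights $\kappa_j$ in the risks, and with $a_{ij}^2v_{ij}\le\kappa_1t^2/4$. They give $n\tilde R_n\sim\sum\kappa_jh_{ij}$.

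On a block write $X_B=M+\xi$, with $M=A\Theta_B$, as operators from $\mathbb R^m$ to $\LL_2(\mathbb T)$. Estimate $M$ by $\hat HX_B$, where $\hat H$ minimizes
\[
F(H)=\|(\I-H)X_B\|^2+2m\tr(HS)+\eps m\tr(S)\one\{H\ne0\}
\]
over self-adjoint $0\le H\le\I$. Compressing $H$ to the span of the data does not increase $F$, so this is a minimization over a compact set in finite dimension. The columns $i>n_0$ are estimated by zero, at a cost of $o(N)$. Let $\ell(H)=\|HX_B-M\|^2$. From $F(\hat H)\le F(\I)$ we get $\ell(\hat H)\le2\|\xi\|^2+6m\tr S$. So the blocks with $k\le\eps N$ contribute at most $C\eps N$, and events of negligible probability can be ignored.

On the other blocks, $N\le C_\eps m$ and $\|M\|^2\le C_\eps m$. Fix $p$, let $P$ project on $\psi_1,\ldots,\psi_p$, and put $s_p=\sum_{j>p}\kappa_j$. An average of $m$ independent copies of a variable with all moments finite deviates from its mean by a fixed amount only with negligible probability. The Gaussian array $M\xi^*P$ has norm of order at most $\|M\|$ in every moment, and rank at most $p$. Hence, except with negligible probability,
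\begin{gather*}
\|\xi\|^2\le2m\tr\Sigma,\qquad\|(\I-P)\xi\|^2\le2ms_p,\\
\|P(\xi\xi^*-m\Sigma)P\|_1+\|M\xi^*P\|_1\le ms_p .
\end{gather*}
Using $\|U_1U_2^*\|_1\le\|U_1\|\|U_2\|$ for the terms that contain $(\I-P)\xi$, we obtain $\|X_B\xi^*/m-\Sigma\|_1\le C_\eps\sqrt{s_p}$. The same bound holds for $\|S-\Sigma\|_1$, because the signal in the last $n'$ columns has squared norm $o(n)$. For $p$ large enough, therefore, $2\|X_B\xi^*-mS\|_1\le\eps m\tr S$.

Now $\ell(H)-\ell(0)=\|(\I-H)X_B\|^2-\|X_B\|^2+2\tr(HX_B\xi^*)$. On the event just described, for all $H$,
\[
0\le\{F(H)-F(0)\}-\{\ell(H)-\ell(0)\}\le2\eps m\tr(S)\one\{H\ne0\}.
\]
Thus $\ell(\hat H)\le\ell(H)+2\eps m\tr(S)\one\{H\ne0\}$. Take $H=\sum_jh_{kj}\psi_j\otimes\psi_j$, which vanishes for $k>CN$. Sum over blocks, using (b) and the weighted form of \eqref{pinsker}. The total is at most $(1+\eps)\sum\kappa_jh_{ij}+C\eps N\le(1+C\eps)n\tilde R_n$.
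\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BN} Belitser, E. and Nurushev, N. (2019). General framework for projection structures. arXiv:1904.01003.
\bibitem{BPP} Benhaddou, R., Pensky, M. and Picard, D. (2013). Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. \emph{Electron. J. Stat.} 7, 1686--1715.
\bibitem{BSW} Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.
\bibitem{CT} Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Math. Methods Statist.} 10, 247--282.
\bibitem{DT} Dalalyan, A. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Mach. Learn.} 72, 39--61.
\bibitem{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.
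\bibitem{EM} Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59, 335--347.
\bibitem{GVZ} Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.} 48, 2848--2878.
\bibitem{GZ} Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. \emph{Ann. Statist.} 44, 318--345.
\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{IS} Ingster, Yu. I. and Suslina, I. A. (2007). On estimation and detection of a function from tensor product spaces. \emph{Zap. Nauchn. Sem. POMI} 351, 180--218.
\bibitem{JW} Jirak, M. and Wahl, M. (2018). Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.
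\bibitem{KZ1} Kirichenko, A. and van Zanten, H. (2017). Estimating a smooth function on a large graph by Bayesian Laplacian regularisation. \emph{Electron. J. Stat.} 11, 891--915.
\bibitem{KZ2} Kirichenko, A. and van Zanten, H. (2018). Minimax lower bounds for function estimation on graphs. \emph{Electron. J. Stat.} 12, 651--666.
\bibitem{Li} Li, R.-C. (1998). Relative perturbation theory: II. Eigenspace and singular subspace variations. \emph{SIAM J. Matrix Anal. Appl.} 20, 471--492.
\bibitem{Ma} Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.
\bibitem{Pi} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.
\bibitem{RG} Roy, A. and Ghosal, S. (2021). Optimal Bayesian smoothing of functional observations over a large graph. arXiv:2104.10335. All statements quoted refer to the arXiv version.
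\bibitem{Wa} Wahl, M. (2020). Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.
\end{thebibliography}
\end{document}
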